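\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Minimax Error of Classifier Ensembles with $k$-wise Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian ensemble of Bai, Lam and Sclaroff weights each classifier by the inverse of its expected loss. We ask how far any other combination rule can improve on it. We consider binary classifiers under zero-one loss, with arbitrary known error rates at most $1/2$ and with $k$-wise independent errors. We determine the minimax error over all rules, up to a factor that depends only on $k$. For pairwise independent errors, one of two rules is always minimax up to an absolute constant: the inverse-loss vote over the classifiers and their negations, or the majority of the best three classifiers. For even $k$, on pools that satisfy an explicit condition excluding dominant classifiers, the same inverse-loss vote is minimax up to a factor depending on $k$. Among weights that depend only on a classifier's own error rate, these are the only ones with this property, up to bounded factors. In particular, the classical log-odds weights do not have it.
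\end{abstract}

\section{Introduction}

An ensemble is useful when its members make different mistakes. Yet many ensemble methods never measure how the mistakes are related, and set each weight from the record of one classifier alone. The online method of \citet{bai2015} is a clear example. In its closed form, the weight of a classifier converges to a multiple of the inverse of its expected loss. Under zero-one loss, a classifier with error rate $\epsilon_i$ thus receives weight proportional to $1/\epsilon_i$.

These weights are surprising. If the errors are mutually independent and the classes are balanced, the optimal weights are the log-odds $\log((1-\epsilon_i)/\epsilon_i)$ \citep{nitzan1982}. If nothing is known about the dependence, no rule can guarantee a smaller error than the best single classifier. The error bound in Theorem~3 of \citet{bai2015} does not explain the choice either. For zero-one loss and $m$ classifiers, Jensen's inequality shows that this bound, whose parameter is $p>1$, is at least $(m/\sum_i(1-\epsilon_i)/\epsilon_i)^{1/p}\geq\min_i\epsilon_i$. So it never certifies a gain from combining.

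In this work we study the range between the two extremes. We assume that any $k$ of the errors are independent, and ask for the smallest error that a rule can guarantee. The answer shows both where inverse-loss weights cannot be improved and where they can.

Let us describe the answer informally. There are two ways to show that a group of classifiers is rarely wrong. One can require a particular classifier to err, which uses one degree of independence and gains a factor $\epsilon_i$. Or one can apply a variance bound to the inverse-loss vote of the group, which uses two degrees and gains the reciprocal of the group's total signal-to-noise ratio. Call the strength of a group the largest total gain available with $k$ degrees. We show that the minimax error is determined by the split of the pool into two groups whose larger strength is smallest. The main work is the lower bound, which shows that no other use of $k$-wise independence helps.

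\medskip\noindent Our results, all for binary classifiers under zero-one loss, are as follows.
\begin{enumerate}
\item For every $k$ and all error rates in $(0,1/2]$, we find the minimax error up to a factor depending only on $k$, and give a rule that attains it (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound holds even for rules that know the entire joint distribution.
\item For $k=2$, we show that the method of \citet{bai2015}, run on the classifiers and their negations, can be improved by more than a constant factor only when the majority of the best three classifiers is itself minimax up to a constant (Theorem~\ref{thm:pair}).
\item For even $k$ and diffuse pools, defined in \eqref{eq:diffuse}, we show that this method is minimax up to a factor depending on $k$ (Theorem~\ref{thm:diffuse}). A weight function shares this property if and only if its ratio to $1/\epsilon-1/(1-\epsilon)$ is bounded above and below (Theorem~\ref{thm:unique}).
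\end{enumerate}

After a review of earlier work, Section~\ref{sec:minimax} sets up the problem and proves the general bounds. Section~\ref{sec:example} applies them to the inverse-loss vote. Section~\ref{sec:other} treats other weight functions, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}

Voting is well understood under mutual independence. \citet{berend2014} bound the error of the log-odds vote from both sides, and \citet{gao2016} find the exact optimal exponent in a crowdsourcing model. Under arbitrary dependence, \citet{oliveira2021} show that following one source is worst-case optimal for binary decisions. \citet{balsubramani2015} improve on this when the joint distribution of the predictions is available from unlabeled data.

For correlated voters there are second-moment upper bounds. These include the jury theorem of \citet{ladha1992}, the C-bound \citep{germain2015}, which gives a rate of order $1/m$ for nonpositively correlated voters, and the tandem bound of \citet{masegosa2020}. Weights inversely proportional to errors are known to optimize a variance criterion for uncorrelated classifiers \citep{fumera2005}. \citet{lanckriet2002} find the minimax linear classifier over all distributions on $\mathbb R^m$ with given class means and covariances. The Cantelli bound in Theorem~\ref{thm:pair} belongs to this line and is not new. The worst-case distributions on $\mathbb R^m$ need not be supported on binary votes, and Theorem~\ref{thm:pair} identifies when this makes a difference.

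The closest work concerns $k$-wise independent bits. \citet{benjamini2012} use linear programming duality to study the extreme behavior of fixed Boolean functions, including majority. \citet{peled2011} give nearly matching bounds on the largest probability that identically distributed bits all equal one, and \citet{berend2024} give exact expressions for it in certain ranges. For unequal probabilities, \citet{ramachandra2023} give bounds under pairwise independence that are tight for unions and in some further cases, and \citet{gavinsky2016} bound the joint min-entropy. We are not aware of an earlier determination of the minimax error over all rules for unequal error rates, even for $k=2$.

We borrow several tools. Combining duality with a norm comparison for low-degree polynomials is a known way to construct $k$-wise independent laws; see \citet{odonnell2018}. The usual comparison comes from hypercontractivity, which deteriorates as the error rates tend to zero. We use instead the $L^1$ projection and decoupling arguments associated with \citet{kwapien1987}, and a linear inequality in the spirit of \citet{johnson1989}. Our upper bounds use the standard moment method for limited independence \citep{schmidt1995}.

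\section{Minimax Ensemble under Limited Independence}
\label{sec:minimax}

There are $m$ fixed classifiers $c_i(\mathbf x)\in\{-1,1\}$ and a label $y\in\{-1,1\}$. The loss $g_i$ equals $1$ if $c_i(\mathbf x)\neq y$ and $0$ otherwise, and $\mathbf g=(g_1,\ldots,g_m)$. We write $[m]=\{1,\ldots,m\}$. Throughout, $C$ is a positive constant that depends only on $k$ and may change from line to line. We write $a\asymp b$ if $a/C\le b\le Ca$.

\subsection{Minimax Formulation}

\begin{assumption}[Limited Independence]\label{as:kwise}
The losses satisfy
\begin{enumerate}
\item $E[g_i]=\epsilon_i$, where $0<\epsilon_1\le\cdots\le\epsilon_m\le1/2$;
\item any $k$ or fewer of $g_1,\ldots,g_m$ are independent.
\end{enumerate}
\end{assumption}

A \emph{rule} is a possibly randomized map from the votes $(c_1(\mathbf x),\ldots,c_m(\mathbf x))$ to a label. It may depend on $k$ and on the error rates. Its \emph{worst-case error} is the supremum of its error probability over all joint laws of votes and label that satisfy Assumption~\ref{as:kwise}. The \emph{minimax error} $R_k$ is the infimum of this quantity over all rules.

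For each classifier, define
\[
w_i=\frac1{\epsilon_i},\qquad \delta_i=1-2\epsilon_i,\qquad
b_i=\frac1{\epsilon_i}-\frac1{1-\epsilon_i}=\frac{\delta_i}{\epsilon_i(1-\epsilon_i)},\qquad s_i=\delta_ib_i .
\]
Then $0\le s_i\le b_i\le w_i\le s_i+4$ and $w_i\ge2$. The number $s_i$ is a signal-to-noise ratio. For $S\subseteq[m]$, let $H(S)=\sum_{i\in S}s_i$.

Let $\pi_l(S)$ be the product of $w_i$ over the first $l$ elements of $S$, or over all of $S$ if $|S|<l$. An empty product is $1$. Let $\bar H(S)$ be $1$ plus the sum of $s_i$ over the elements of $S$ after its first $k$. The \emph{strength} of $S$ and the value of the best split are
\begin{equation}\label{eq:strength}
W(S)=\max_{0\le j\le\lfloor k/2\rfloor}\pi_{k-2j}(S)\,\bar H(S)^j,
\qquad
W^*=\min_{S\subseteq[m]}\max\{W(S),W(S^c)\}.
\end{equation}
We will prove that $R_k\asymp1/W^*$.

Let $\mu$ be the product law on $\{0,1\}^m$ with means $\epsilon_i$, and write $\|p\|_1=E_\mu|p|$. Assumption~\ref{as:kwise} says exactly that $E[p(\mathbf g)]=E_\mu p$ for every polynomial $p$ of degree at most $k$. Let $\mu^S$ be the product law with means $1-\epsilon_i$ for $i\in S$ and $\epsilon_i$ for $i\notin S$. Under $\mu^S$, the classifiers in $S$ behave as if the label were reversed.

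\subsection{A Lower Bound for Every Rule}

We will show that $\mu^S$ can be hidden inside a $k$-wise independent law with mass of order $1/W(S)$. The first step measures how fast the mean of a polynomial can change as the error rates move toward $1-\epsilon_i$. Let $\mu_t$ be the product law with means $\epsilon_i+t\delta_i$, for those $t$ at which these numbers lie in $[0,1]$.

\begin{lemma}\label{lem:derivative}
Let $G\subseteq[m]$, and let $M>0$ satisfy $M\geq\max_{i\in G}b_i$ and $M^2\geq H(G)$. Let $p$ be a polynomial of degree at most $k$ in the variables $(z_i)_{i\in G}$, and write $E_{\mu_t}p=\sum_{j=0}^kD_j(p)t^j$. Then $|D_j(p)|\le CM^j\|p\|_1$ for every $j$.
\end{lemma}

\begin{proof}
Write $p=\sum_Ia_I\prod_{i\in I}(z_i-\epsilon_i)$, and let $p_j$ be the sum of the terms with $|I|=j$. Then $D_j(p)=\sum_{|I|=j}a_I\prod_{i\in I}\delta_i$. The case $j=0$ is clear.

\emph{Homogeneous parts.} Resample each coordinate from $\mu$ with probability $1-\rho$ and take the expectation. This operation contracts $\|\cdot\|_1$ and maps $p$ to $\sum_j\rho^jp_j$. Interpolation at $k+1$ fixed values of $\rho\in[0,1]$ gives $\|p_j\|_1\le C\|p\|_1$.

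\emph{Linear forms.} Let $L(z)=\sum_{i\in G}a_i(z_i-\epsilon_i)$. Let $z'$ be an independent copy of $z\sim\mu$, and put $\eta_i=|z_i-z_i'|$. Given $\eta$, the nonzero differences $z_i-z_i'$ are independent uniform signs. Khintchine's inequality states that $E|\sum_i\pm a_i|\geq(\sum_ia_i^2/2)^{1/2}$ for such signs \citep{szarek1976}. Together with the Cauchy--Schwarz inequality, and with $0/0=0$, it gives
\[
\|L\|_1\geq\frac12E|L(z)-L(z')|
\geq\frac1{2\sqrt2}E\Big(\sum_ia_i^2\eta_i\Big)^{1/2}
\geq\frac1{2\sqrt2}\sum_i|a_i|\,E\frac{b_i\eta_i}{(\sum_lb_l^2\eta_l)^{1/2}} .
\]
We have $b_iE\eta_i=2\delta_i$ and $E\sum_lb_l^2\eta_l=2H(G)$. Condition on $\eta_i=1$ and apply Jensen's inequality. The last expectation in the display is then at least $2\delta_i/\sqrt{3M^2}$. Hence
\begin{equation}\label{eq:linear}
\Big|\sum_ia_i\delta_i\Big|\le\sqrt6\,M\|L\|_1 .
\end{equation}

\emph{Decoupling.} Color the elements of $G$ independently and uniformly with $j$ colors. Let $E_l$ denote expectation over the coordinates of color $l$, and put $\tilde p=\prod_{l=1}^j(\mathrm{Id}-E_l)\,p_j$. Then $\|\tilde p\|_1\le2^j\|p_j\|_1$, and $\tilde p$ consists of the terms of $p_j$ that have exactly one variable of each color.

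With the other colors fixed, $\tilde p$ is a linear form in the centered variables of any one color. Apply \eqref{eq:linear} to one color at a time, each time replacing $z_i-\epsilon_i$ by $\delta_i$. This gives $|D_j(\tilde p)|\le(\sqrt6M)^j\|\tilde p\|_1$. The average of $D_j(\tilde p)$ over colorings is $j!\,j^{-j}D_j(p)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:hide}
For every $S\subseteq[m]$ there is a $k$-wise independent law $Q_S$ on $\{0,1\}^m$, with means $\epsilon_i$, such that $Q_S\geq\mu^S/(CW(S))$ pointwise.
\end{lemma}

\begin{proof}
It is enough to show that
\begin{equation}\label{eq:dual}
E_{\mu^S}p\le CW(S)\,E_\mu p
\end{equation}
for all $p$ of degree at most $k$ that are nonnegative on $\{0,1\}^m$. Indeed, the functional $p\mapsto E_\mu p-E_{\mu^S}p/(CW(S))$ is then nonnegative on these polynomials. By Farkas' lemma, it agrees on all polynomials of degree at most $k$ with integration against a nonnegative measure $\nu$ on the cube. The measure $Q_S=\nu+\mu^S/(CW(S))$ has the same moments as $\mu$ up to degree $k$, as required.

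To prove \eqref{eq:dual}, first average over the coordinates outside $S$. We may thus assume that $S=[m]$, and also that $E_\mu p=1$. We drop the argument $S$ from $W$, $\pi_l$ and $\bar H$.

Let $r$ be the number of indices $i\le\min\{k,m\}$ with $w_i\geq\sqrt{\bar H}$. These are the indices in $[r]$. Put $G=[m]\setminus[r]$ and expand
\[
p(z)=\sum_{A\subseteq[r]}p_A(z_G)\prod_{i\in A}z_i,\qquad \deg p_A\le k-|A| .
\]
Under $\mu$, the first $r$ coordinates equal the indicator $\mathbf 1_A$ with probability at least $2^{-r}\prod_{i\in A}\epsilon_i$. Since $p\geq0$, we get $\|p(\mathbf 1_A,\cdot)\|_1\le2^r\prod_{i\in A}w_i$. Inclusion--exclusion then gives $\|p_A\|_1\le C\prod_{i\in A}w_i$.

Fix any values of the first $r$ coordinates. Let $\varphi(t)=\sum_{j=0}^k\varphi_jt^j$ be the mean of $p$ when the remaining coordinates follow $\mu_t$. It suffices to prove $\varphi(1)\le CW$. If $G$ is empty, then $\varphi(1)\le C\pi_r\le CW$, so assume that it is not. Only sets with $|A|\le k-j$ contribute to $\varphi_j$. For any $M$ allowed in Lemma~\ref{lem:derivative}, we therefore have
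\begin{equation}\label{eq:coefficient}
|\varphi_j|\le C\,\pi_{\min\{r,k-j\}}\,M^j .
\end{equation}

If $r=k$, we may take $M=w_k$. Then $|\varphi_j|\le C\pi_k\le CW$ for all $j$, and we are done.

If $r<k$, then $w_{r+1}<\sqrt{\bar H}$ and $H(G)\le k\sqrt{\bar H}+\bar H\le(k+1)\bar H$. Taking $M=\sqrt{(k+1)\bar H}$ in \eqref{eq:coefficient} gives
\[
|\varphi_j|\le CU_j,\qquad\text{where }U_j=\pi_{\min\{r,k-j\}}\,\bar H^{j/2}.
\]
Put $n=k-r$. For even $j$ we have $U_j\le W$ by \eqref{eq:strength}. For odd $j<n$ we have $U_j\le U_{j+1}\le W$. For odd $j>n$ we have $U_j\le U_{j-1}\le W$, because $w_{k-j+1}\geq\sqrt{\bar H}$. If $n$ is even, this covers every coefficient.

If $n$ is odd, it remains to bound $\varphi_n$ from above. Here we use nonnegativity a second time. At $t=-1/w_{r+1}$ the means $\epsilon_i+t\delta_i$, $i\in G$, still lie in $[0,1]$. Hence $\varphi(-1/w_{r+1})\geq0$, and since $n$ is odd,
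\[
\varphi_n\le\sum_{j\neq n}|\varphi_j|\,w_{r+1}^{\,n-j}.
\]
Each term with $j>n$ is at most $CW$. Each term with $j<n$ is at most
\[
C\pi_r\bar H^{j/2}w_{r+1}^{\,n-j}\le C\pi_{r+1}\bar H^{(n-1)/2}\le CW,
\]
where we used $w_{r+1}<\sqrt{\bar H}$ and $r+1=k-(n-1)$. Thus $\varphi(1)\le CW$.
\end{proof}

\begin{thm}\label{thm:lower}
For all $k\ge1$ and all error rates $0<\epsilon_1\le\cdots\le\epsilon_m\le1/2$, there is a joint law satisfying Assumption~\ref{as:kwise} under which every rule errs with probability at least $1/(CW^*)$. Under this law, $y$ is uniform and independent of $\mathbf g$.
\end{thm}

\begin{proof}
Let $S$ attain the minimum in \eqref{eq:strength}, and let $\mathbf g$ have law $Q=(Q_S+Q_{S^c})/2$. This law is $k$-wise independent with means $\epsilon_i$, and $Q\geq(\mu^S+\mu^{S^c})/(CW^*)$. Draw $y$ uniformly and independently of $\mathbf g$, and let the $i$-th vote be $y(1-2g_i)$.

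Write $\bar z=\mathbf 1-z$. The outcomes $(y,\mathbf g)=(1,z)$ and $(y,\mathbf g)=(-1,\bar z)$ produce the same votes. Every rule therefore errs with probability at least $\frac12\sum_z\min\{Q(z),Q(\bar z)\}$. Since $\mu^S(\bar z)=\mu^{S^c}(z)$, the measure $\mu^S+\mu^{S^c}$ is invariant under $z\mapsto\bar z$. Its total mass is $2$, so the error is at least $1/(CW^*)$.
\end{proof}

The hard law does not depend on the rule. Hence neither more training data nor a loss that couples the ensemble weights can improve the guarantee.

\subsection{A Matching Rule}

For $D\subseteq[m]$, the \emph{vote of $D$} is the sign of $\sum_{i\in D}b_ic_i(\mathbf x)$. Put $X_D=\sum_{i\in D}b_i(g_i-\epsilon_i)$, which has variance $H(D)$ under $\mu$. Since $y\sum_{i\in D}b_ic_i(\mathbf x)=H(D)-2X_D$, the vote is wrong or tied exactly when $X_D\geq H(D)/2$.

We use the following moment bound. If $X$ is a sum of independent centered variables $\xi_i$ with $|\xi_i|\le M$ and total variance $\sigma^2$, then
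\begin{equation}\label{eq:moment}
E[X^{2j}]\le C\sum_{l=1}^j\sigma^{2l}M^{2j-2l},\qquad 1\le j\le k/2 .
\end{equation}
To see this, expand the power and group terms by their pattern of repeated indices. Terms with an unrepeated index vanish, and $\sum_iE|\xi_i|^n\le M^{n-2}\sigma^2$ for $n\geq2$.

Call $J=[\min\{m,2k\}]$ the \emph{head} of the pool and $B=[m]\setminus J$ its \emph{tail}. For $A\subseteq J$ and $h\geq1$, define
\[
F(A,h)=\max_{0\le j\le\lfloor k/2\rfloor}\pi_{k-2j}(A)\,h^j .
\]
This is nondecreasing in $h$, and $F(A,1)=\pi_k(A)$.

\begin{lemma}\label{lem:strength}
There is a constant $C_0\geq1$, depending only on $k$, such that the following hold for all $A\subseteq J$ and $D\subseteq B$.
\begin{enumerate}
\item[(i)] If $|A|\geq k$ or $D=\emptyset$, then $W(A\cup D)\le C_0F(A,1+H(D))$.
\item[(ii)] Suppose that $h\geq1+H(D)$, that $1\le u\le\sqrt h$, and that $w_i\le u$ for all $i\in D$. Then $W(A\cup D)\le C_0\pi_l(A)u^eh^j$ for some nonnegative integers with $e\le1$ and $l+e+2j=k$.
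\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have $\pi_l(A\cup D)=\pi_l(A)$ for $l\le k$. If $|A|\le k$, then $\bar H(A\cup D)\le1+H(D)$ and the claim follows. Otherwise, let $v$ be the $k$-th largest of the $w_i$, $i\in A$. Then $\bar H(A\cup D)\le1+H(D)+kv$, and the claim follows from $\pi_{k-2j}(A)v^j\le\pi_k(A)$.

In (ii), the case $|A|\geq k$ follows from (i). If $|A|<k$, then $\bar H(A\cup D)\le h$. Also $\pi_{k-2j}(A\cup D)\le\pi_l(A)u^n$, where $l=\min\{|A|,k-2j\}$ and $n=k-2j-l$. Finally, $u^n\le u^eh^{(n-e)/2}$ with $e=n\bmod2$.
\end{proof}

Algorithm~\ref{alg:rule} describes the rule. It reads the head first and then consults at most two votes from the tail. Ties between the two camps, in size or in $\pi_k$, are settled in favor of the camp containing classifier~$1$.

\begin{algorithm}[htb]
\caption{Minimax Ensemble}\label{alg:rule}
\begin{algorithmic}
\STATE {\bfseries Input:} $k$, the error rates, and the votes $c_1(\mathbf x),\ldots,c_m(\mathbf x)$
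\STATE {\bfseries Initialize:} $\tau=W^*/(2C_0)$
\STATE split the head by its votes into two camps $A$ and $A'$, with $|A'|\geq|A|$
\IF{$\max\{\pi_k(A),\pi_k(A')\}\geq\tau$}
\STATE follow the camp with the larger $\pi_k$
\ELSE
\STATE let $G$ be the shortest initial segment of $B$ with $F(A',1+H(G))\geq\tau$
\STATE if the votes of $G$ and of $B$ both strictly oppose $A'$, follow them; otherwise follow $A'$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg:rule} is well defined, and under Assumption~\ref{as:kwise} its error is at most $C/W^*$. Consequently, $R_k\asymp1/W^*$.
\end{thm}

\begin{proof}
There are at most $4^k$ splits of the head. We fix one, and show that it occurs together with an error with probability at most $C/\tau$.

In the first branch, an error means that every member of a camp with $\pi_k\geq\tau$ is wrong. Its first $k$ members are independent, so this has probability at most $1/\tau$.

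In the second branch, $\pi_k(A)<\tau$ and $\pi_k(A')<\tau$. We will use the following consequence of \eqref{eq:strength}:
\begin{equation}\label{eq:complement}
W(S)\le C_0\tau\quad\Longrightarrow\quad W(S^c)\geq W^*=2C_0\tau .
\end{equation}

\emph{The segment $G$ exists.} Lemma~\ref{lem:strength}(i) gives $W(A)\le C_0\tau$ and $W(A')\le C_0\tau$. By \eqref{eq:complement}, the tail is nonempty, so $|J|=2k$ and $|A'|\geq k$. Also by \eqref{eq:complement}, $W(A'\cup B)\geq2C_0\tau$. Put $h=1+H(B)$. Lemma~\ref{lem:strength}(i) now gives $F(A',h)\geq\tau$, so $G$ exists. It is nonempty because $F(A',1)<\tau$.

Let $v$ be the $k$-th largest of the $w_i$, $i\in A'$. Then $F(A',v^2)=\pi_k(A')<\tau$, so $1+H(G)>v^2\geq4$. Hence
\begin{equation}\label{eq:tail}
H(B)\geq H(G)>3,\qquad b_i\le w_i\le v\le\sqrt{1+H(G)}\le2\sqrt{H(G)}\quad\text{for all }i\in B .
\end{equation}

\emph{Errors made by following $A'$.} In this case all of $A'$ is wrong, and the vote of $D$ is wrong or tied for some $D\in\{G,B\}$. Choose $j$ with $\pi_{k-2j}(A')(1+H(D))^j\geq\tau$, and let $I$ consist of the first $k-2j$ elements of $A'$. The polynomial
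\[
\Big(\prod_{i\in I}g_i\Big)\Big(\frac{2X_D}{H(D)}\Big)^{2j}
\]
is nonnegative, has degree at most $k$, and is at least $1$ on the event in question. Its mean can be computed under $\mu$. By \eqref{eq:moment} and \eqref{eq:tail}, this mean is at most $C\pi_{k-2j}(A')^{-1}(1+H(D))^{-j}\le C/\tau$.

\emph{Errors made by opposing $A'$.} In this case all of $A$ is wrong, and so are the votes of $G$ and $B$. Let $G^-$ be $G$ without its last element, and let $u$ be the value of $w_i$ at that element. By the minimality of $G$ and Lemma~\ref{lem:strength}(i), $W(A'\cup G^-)\le C_0\tau$. So \eqref{eq:complement} gives $W(A\cup(B\setminus G^-))\geq2C_0\tau$.

All $w_i$ in $B\setminus G^-$ are at most $u$, and $u\le\sqrt h$ by \eqref{eq:tail}. Lemma~\ref{lem:strength}(ii) therefore provides $l$, $e\le1$ and $j$ with
\[
l+e+2j=k,\qquad \pi_l(A)\,u^eh^j\geq\tau .
\]
Let $I$ consist of the first $\min\{l,|A|\}$ elements of $A$. The polynomial
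\[
\Big(\prod_{i\in I}g_i\Big)\Big(\frac{2\sum_{i\in G}b_ig_i}{\sum_{i\in G}b_i}\Big)^{e}\Big(\frac{2X_B}{H(B)}\Big)^{2j}
\]
is nonnegative, has degree at most $k$, and is at least $1$ on the event in question. By \eqref{eq:moment} and \eqref{eq:tail}, $E_\mu[X_B^{2j}]\le Ch^j$. For $i\in G$ we have $\epsilon_i\le1/u$, and in the same way
\[
E_\mu[g_iX_B^{2j}]=\epsilon_i\,E_\mu\big[(b_i(1-\epsilon_i)+X_{B\setminus\{i\}})^{2j}\big]\le Ch^j/u .
\]
The mean of the polynomial is thus at most $C/(\pi_l(A)u^eh^j)\le C/\tau$.

Summing over the splits bounds the error by $C/W^*$. Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

The proof applies \eqref{eq:complement} only to sets that consist of part of the head and an initial segment of the tail. The minimum in \eqref{eq:strength} may therefore be restricted to these $O(4^km)$ sets, which changes it by at most a factor $C$. For fixed $k$, the rule can then be computed in polynomial time.

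As an illustration, if $m\geq4k$ and all error rates equal $\epsilon\le1/4$, then \eqref{eq:strength} gives $R_k\asymp\epsilon^k(1+m\epsilon)^{-\lfloor k/2\rfloor}$.

\section{A Specific Example: The Inverse-Loss Vote}
\label{sec:example}

For fixed classifiers and an i.i.d.\ stream, the posterior mean of \citet{bai2015} after $T$ samples is $(\alpha+T)/(\beta+\theta\sum_{t\le T}g_i^t)$, where $\alpha$, $\beta$ and $\theta$ are hyperparameters. It converges almost surely to $w_i/\theta$. Under zero-one loss, their prediction rule is the vote with these weights.

Suppose that the negation $-c_i$ of each classifier is added to the pool. It receives the limiting weight $1/(\theta(1-\epsilon_i))$, so the net weight on $c_i$ becomes $b_i/\theta$. Their algorithm, unchanged, then converges to the vote of $[m]$ defined above. We call this the \emph{symmetrized inverse-loss vote}. In the rest of the paper, $H=H([m])$.

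\begin{thm}\label{thm:pair}
Let $k=2$ and $m\geq3$. For an absolute constant $C$,
\[
\frac1C\min\Big\{\epsilon_2\epsilon_3,\ \frac1{1+H}\Big\}\le R_2\le\min\Big\{3\epsilon_2\epsilon_3,\ \frac4{4+H}\Big\}.
\]
The two upper bounds hold for the majority of the best three classifiers and for the symmetrized inverse-loss vote, respectively.
\end{thm}

\begin{proof}
The majority of the best three errs only if two of them err. This has probability at most $\epsilon_1\epsilon_2+\epsilon_1\epsilon_3+\epsilon_2\epsilon_3\le3\epsilon_2\epsilon_3$. For $H>0$, Cantelli's inequality gives $P(X_{[m]}\geq H/2)\le4/(4+H)$. For $H=0$ this bound is trivial.

For the lower bound, take $S=\{1\}$. Then $W(S)=w_1\le4(1+H)$ and $W(S^c)\le\max\{w_2w_3,1+H\}$. Apply Theorem~\ref{thm:lower}.
\end{proof}

Both upper bounds need only that the losses be nonpositively correlated. The theorem therefore also gives the minimax error under this common notion of diversity.

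For higher orders of independence, call a pool \emph{diffuse} if
\begin{equation}\label{eq:diffuse}
\epsilon_1^2(1+H)\geq1 .
\end{equation}
This condition says that no classifier dominates the pool. It holds for every sufficiently large pool whose error rates lie in a fixed compact subset of $(0,1/2)$.

\begin{thm}\label{thm:diffuse}
Let $k=2d$ and let the pool be diffuse. Then $R_k\asymp H^{-d}$. Moreover, if $\lambda_i=r_ib_i$ with $1\le r_i\le\kappa$, then the vote with weights $\lambda_i$ has worst-case error at most $C\kappa^{2d-1}H^{-d}$.
\end{thm}

\begin{proof}
By \eqref{eq:diffuse}, $H\geq3$ and $b_i\le w_i\le\sqrt{1+H}\le2\sqrt H$ for all $i$. Hence $W([m])\le(1+H)^d$, while $W(\emptyset)=1$. Theorem~\ref{thm:lower} gives $R_k\geq H^{-d}/C$.

Put $X=\sum_i\lambda_i(g_i-\epsilon_i)$ and $N=\sum_ir_is_i\geq H$. The vote is wrong or tied exactly when $X\geq N/2$. The summands of $X$ are bounded by $2\kappa\sqrt H$, and their total variance is $\sum_ir_i^2s_i\le\kappa N$. The moment $E[X^{2d}]$ can be computed under $\mu$. Markov's inequality and \eqref{eq:moment} give
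\[
P(X\geq N/2)\le C\sum_{l=1}^d\Big(\frac\kappa N\Big)^l\Big(\frac{\kappa^2H}{N^2}\Big)^{d-l}\le C\kappa^{2d-1}H^{-d}.
\]
The case $\kappa=1$ shows that $R_k\le CH^{-d}$.
\end{proof}

Thus on diffuse pools one vote, which does not depend on $k$, has the minimax order for every even $k$. If all $\epsilon_i\le1/2-\gamma$, then $1\le w_i/b_i\le1/(2\gamma)$. In that case the original weights of \citet{bai2015} also have the minimax order, with a constant depending on $k$ and $\gamma$. So do the posterior means, applied to a fresh sample, as soon as each is within a factor of two of its limit.

Two examples show what can be gained when the hypotheses fail.
\begin{enumerate}
\item \emph{A dominant classifier.} Let $k\geq2$ and $m\geq2k-1$. Take $\epsilon_1=\epsilon/m$ and $\epsilon_i=\epsilon$ for $i\geq2$, with $\epsilon\to0$. The inverse-loss vote, symmetrized or not, follows classifier~$1$ and has error $\epsilon/m$. The majority of the first $2k-1$ classifiers has error at most $C\epsilon^k$. So condition \eqref{eq:diffuse} cannot be dropped.
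\item \emph{Arbitrary dependence.} For $k=1$ we have $W^*=w_1$, so $R_1\asymp\epsilon_1$. By Markov's inequality, the vote with weights $w_i$ has error at most $2m/\sum_iw_i\le2m\epsilon_1$. This order is attained. For $m\geq3$ and small $\epsilon_1$, let classifiers $2,\ldots,m$ be identical, with error rate $(m-2)\epsilon_1$. They outvote classifier~$1$, and the error is $(m-2)\epsilon_1$.
\end{enumerate}

\section{Additional Weight Functions}
\label{sec:other}

A different separable loss in the framework of \citet{bai2015} leads to a different map from a classifier's own error rate to its weight. We now show that the choice of this map is essentially forced.

Let $\mathcal E\subseteq(0,1/2)$ be a nonempty set of error rates and let $\psi:\mathcal E\to(0,\infty)$. With $b(\epsilon)=1/\epsilon-1/(1-\epsilon)$, define the \emph{distortion}
\[
\kappa(\psi)=\sup_{\epsilon,\epsilon'\in\mathcal E}\frac{\psi(\epsilon')/b(\epsilon')}{\psi(\epsilon)/b(\epsilon)}\in[1,\infty].
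\]
For a given pool, divide the worst-case error of the vote with weights $\psi(\epsilon_i)$ by $R_k$. Let $\rho_k(\psi)$ be the supremum of this ratio over all diffuse pools with error rates in $\mathcal E$.

\begin{thm}\label{thm:unique}
For $k=2d$,
\[
\kappa(\psi)^d/C\le\rho_k(\psi)\le C\kappa(\psi)^{2d-1}.
\]
In particular, $\rho_k(\psi)$ is finite if and only if $\psi/b$ is bounded above and below on $\mathcal E$ by positive constants, and $\rho_2(\psi)\asymp\kappa(\psi)$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:diffuse} after rescaling $\psi$.

For the lower bound, fix $\epsilon,\epsilon'\in\mathcal E$. Write $\psi,b,\delta,s$ and $\psi',b',\delta',s'$ for the corresponding quantities, and fix $0<a<(\psi'/b')/(\psi/b)$. Take $n$ classifiers with error rate $\epsilon$ and a set $S$ of $n'$ classifiers with error rate $\epsilon'$. Let $n,n'\to\infty$ with $ns/(n's')\to a$. These pools are eventually diffuse.

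Under $\mu^S$, the margin $\sum_i\psi(\epsilon_i)(1-2g_i)$ has mean $n\psi\delta-n'\psi'\delta'$ and variance $O(n)$. Since $s=\delta b$,
\[
\frac{n\psi\delta}{n'\psi'\delta'}\longrightarrow a\,\frac{\psi/b}{\psi'/b'}<1 .
\]
So the margin is negative with $\mu^S$-probability tending to one.

For large $n'$ we have $W(S)\le(1+n's')^d$. Under the law $Q_S$ of Lemma~\ref{lem:hide}, the vote therefore errs with probability at least $(n's')^{-d}/C$. On the other hand, Theorem~\ref{thm:diffuse} gives $R_k\le C(ns)^{-d}$. Hence $\rho_k(\psi)\geq a^d/C$. Take the supremum over $a$, $\epsilon$ and $\epsilon'$.
\end{proof}

On $\mathcal E=(0,1/4]$, the distortion is infinite for uniform weights, for log-odds weights, and for every power $\epsilon^{-q}$ with $q\neq1$. It is finite for $1/\epsilon$. On $\mathcal E=(0,1/2)$ it is infinite for $1/\epsilon$ as well. So adding the negated classifiers is a real improvement when some classifiers are close to chance.

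Outside diffuse pools, the log-odds vote can fail more severely. Let $\epsilon_1=3^{-m/4}$ and $\epsilon_i=1/4$ for $i\geq2$, with $k$ fixed and $m\to\infty$. The first log-odds weight is at most $m/4$ times each of the others. For $S=\{2,\ldots,m\}$, the log-odds vote is therefore wrong with $\mu^S$-probability tending to one. Since $W(S)\le Cm^{\lfloor k/2\rfloor}$, Lemma~\ref{lem:hide} shows that its worst-case error is at least $m^{-\lfloor k/2\rfloor}/C$. The inverse-loss vote follows classifier~$1$ and has error $3^{-m/4}$.

\section{Conclusion}
\label{sec:conclusion}

For binary classifiers with $k$-wise independent errors, we determined the minimax zero-one error for all error rates at most $1/2$, up to a factor depending on $k$. For even $k$ and diffuse pools, the inverse-loss weights of \citet{bai2015}, applied to the classifiers and their negations, attain this order. No essentially different function of a classifier's own error rate does so. When a few classifiers dominate, those weights can be far from optimal, and Algorithm~\ref{alg:rule} recovers the minimax order.

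We did not optimize the dependence of the constants on $k$, so the results do not give sharp exponents when $k$ grows with $m$. We also leave open whether a single weighted vote can always replace Algorithm~\ref{alg:rule} for $k\geq3$, and what the corresponding bounds are for real-valued losses or more than two classes.

\end{document}
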